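\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prte}[thrm]{Proposition}
\newtheorem{lemma}[thrm]{Lemma}
\newcommand{\X}{\mathbf X}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\hG}{\widehat{\mathcal G}}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\Or}{\mathcal O}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\MSEP}{\mathrm{MSEP}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\nei}{\mathrm{ne}}
\newcommand{\crit}{\mathrm{Crit}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{Graph estimation from data-driven families\\ without the logarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biological networks are often estimated in two stages: an algorithm proposes candidate
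graphs, which are then fitted and compared on the same data. The known oracle inequalities
for such schemes, including that of GGMselect, lose a factor $\log p$ against the best
candidate. We show that this loss can be avoided. For every algorithm with nested output,
there is an estimator for which $\log p$ is replaced by a constant times the sparse
condition number of the correlation matrix. Whatever the condition number, the factor is at
most of order $\sqrt{\log p\,\log\log p}$ on graphs of bounded degree, and it is never of
larger order than $\log p$. The result extends to non-nested families, with a nearly optimal
dependence on their width. The estimator is obtained by convex duality and uses the
algorithm itself, not only its output. We prove that no procedure which sees only the data
and the output can remove the factor $\log p$.
\end{abstract}

\section{Introduction}

Gene regulation networks are usually inferred from expression data in which the genes far
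outnumber the samples. Many fast algorithms are available for this task. They seldom agree,
and most have a tuning parameter. The statistician is thus left with a family of candidate
graphs, computed from the very data on which they must be fitted and compared. This paper
is about the cost of using the data twice.

The setting is the following. The $n$ rows of a matrix $\X$ are independent copies of
$X\sim\mathcal N_p(0,\Sigma)$, where $\Sigma$ is invertible. The graph $G_\Sigma$ records
the non-zero off-diagonal entries of $\Omega=\Sigma^{-1}$. Let $\theta_a\in\R^p$ be the
vector of regression coefficients of $X_a$ on the other variables, with a zero in position
$a$, and let $\sigma_a^2$ be the residual variance. An estimator $\tth$ with the same zeros
is assessed by
\[
\MSEP(\tth)=\sum_{a=1}^p\E\|\tth_a-\theta_a\|_\Sigma^2,\qquad \|u\|_\Sigma^2=u^T\Sigma u .
\]
For a fixed graph $G$, let $R(G)$ be the MSEP of the least-squares estimator that regresses
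each node on its neighbours in $G$. The oracle risk of a data-driven family $\hG$ is
\[
\Or=\E\Big[\min_{G\in\hG}R(G)\Big]+\sum_{a=1}^p\frac{\sigma_a^2}{n}.
\]

Earlier results fall into three groups. The first relies on complexity penalties
\cite{BM,Gir,Ver}. For nested models \emph{fixed in advance}, these mimic the oracle up to a
constant. For data-driven families, Giraud, Huet and Verzelen \cite[Theorem 3.2]{GHV} proved
that their procedure GGMselect satisfies
\begin{equation}\label{old}
\MSEP(\tth)\le C\log(p)\,\Or+R_n
\end{equation}
when the degrees are at most $\gamma n/(2(1.1+\sqrt{\log p})^2)$ with $\gamma<1$. Here $R_n$
is of order $n^3\mathrm{tr}(\Sigma)e^{-n(\sqrt\gamma-\gamma)^2/4}$. In fixed design
regression, Baraud, Giraud and Huet \cite{BGH} extended this approach to arbitrary
estimators, and Bellec \cite{Bel} obtained the constant one in front of the bias. Both still
pay a logarithm of $p$ for each selected variable. The second group studies least squares
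after selection. There the logarithm is paid only for wrongly selected variables \cite{BC},
or is replaced by a mutual information \cite{RZ}. This helps when the selection is accurate
or stable. The third group restores independence by holding out observations or adding noise
\cite{Cox,Lar,Tian,Lei}. The candidates are then computed from degraded data, so that the
oracle is no longer $\Or$.

We keep the oracle $\Or$ and reduce the factor in \eqref{old}. For any algorithm whose output
is nested, we obtain a single estimator for which $\log p$ is replaced
\begin{itemize}
\item[(i)] by the sparse condition number of the correlation matrix, over the whole range of
degrees allowed in \eqref{old};
\item[(ii)] and by $\sqrt{\log p\,\log\log p}$ when $G_\Sigma$ has bounded degree, however
ill-conditioned $\Sigma$ is.
\end{itemize}
Nothing is assumed on the accuracy or the stability of the algorithm. By (i), in a
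well-conditioned model, a ranking of the edges learnt from the data is as good as a ranking
fixed in advance. Our general theorem covers all families and always contains the bound
\eqref{old}. The estimator is a theoretical one: we know no efficient way to compute it.

The proof uses the minimax duality of Wald and Le Cam \cite{Wald,LC} to pass to a Bayes
risk. We bound this risk by applying the integration by parts of Stein and Haff
\cite{Ste,Haff} to logarithms of posterior probabilities. The guiding idea, that a short
list is hardly easier to find than a single answer, has a precedent in coding theory
\cite{PSW}. The proof of (ii) is inspired by sample amplification \cite{AGHSV}, where the
same square root appears, and by the link between information and estimation error
\cite{GSV}.

Section~\ref{proc} defines the estimator. Section~\ref{res} states the oracle inequality and
three lower bounds, and Section~\ref{proofs} contains the proofs.

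\medskip\noindent\textit{Notations.}
We write $\X_a$ and $\Omega_a$ for columns, $(e_a)$ for the canonical basis and $\|\cdot\|$
for the Euclidean norm. Thus $\Omega_a=(e_a-\theta_a)/\sigma_a^2$. The node $a$ has
neighbourhood $\nei_G(a)$ and degree $d_a(G)$ in $G$. For $S\not\ni a$, $\Pi_S$ is the
projection onto the span of $(\X_b)_{b\in S}$, the vector $\theta_a^S$ is the
$\|\cdot\|_\Sigma$-projection of $\theta_a$ onto the vectors supported in $S$, and
$\bias_a(S)=\|\theta_a^S-\theta_a\|_\Sigma^2$. The mean of the inverse Wishart law gives
$R(G)=\sum_aR_a(G)$ with
\begin{equation}\label{risk}
R_a(G)=\bias_a(S)+\big(\sigma_a^2+\bias_a(S)\big)\frac{|S|}{n-|S|-1},\qquad S=\nei_G(a).
\end{equation}
We set $\Or_a=\E[\min_{G\in\hG}R_a(G)]+\sigma_a^2/n$, so that $\sum_a\Or_a\le\Or$, and
$\ell=\log(ep)$. The letter $L$ denotes universal constants that may change at each
occurrence, and $x\lesssim y$ means $x\le Ly$.

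\section{Estimation procedure}\label{proc}

Throughout, $n\ge9$, $p\ge2$, and $D$ is an integer such that
\begin{equation}\label{deg}
1\le D\le \frac{n}{7\vee\log p}.
\end{equation}
This follows from the degree condition of \eqref{old}. A \emph{rule} is a measurable map
sending $\X$ to a non-empty family $\hG=\hG(\X)$ of graphs of degree at most $D$. Given an
integer $w\ge1$, it has \emph{width} $w$ if, for all $\X$, all nodes $a$ and all $j\ge1$,
\begin{equation}\label{width}
\Big|\bigcup\big\{\nei_G(a):\ G\in\hG,\ d_a(G)\le j\big\}\Big|\le wj .
\end{equation}
Every rule has width $p$. Examples with small width are given in Section~\ref{fam}.

\subsection{Construction of the estimator}

Call a vector of $\R^p$ \emph{sparse} if it has at most $2D+1$ non-zero entries. Let
$\varphi_+$ and $\varphi_-$ be the maximum and the minimum of
$u^T\Sigma u/\sum_b\Sigma_{b,b}u_b^2$ over sparse $u\ne0$. The sparse condition number and
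the effective degree of node $a$ are
\begin{equation}\label{kk}
\kappa(\Sigma)=\frac{\varphi_+}{\varphi_-},\qquad
k_a=1+\min_{S\not\ni a,\ |S|\le D}\Big\{\frac{n\,\bias_a(S)}{\sigma_a^2}+|S|\Big\}.
\end{equation}
Note that $\varphi_-\le1\le\varphi_+$, and that $k_a\le1+d_a(G_\Sigma)$ whenever
$d_a(G_\Sigma)\le D$. The factor that will replace $\log p$ is
\begin{equation}\label{Phi}
\Phi_a=\min\Big\{\kappa(\Sigma)\log^2(ew),\ \ \log(ew)\sqrt{k_a\,\ell\log(e\ell)},\ \ \ell\Big\}.
\end{equation}

Fix a rule of width $w$ and a node $a$. We first estimate the normalized noise
$\X\Omega_a$. Let $A$ be the universal constant specified in Section~\ref{proofs}. For
$\alpha,K\in\{2^j:j\in\mathbb Z\}$, put
\[
\mathcal C(\alpha,K)=\big\{\Sigma:\ k_a\le n,\ \ \alpha/A\le\sigma_a^2\le A\alpha,\ \
K/A\le\kappa(\Sigma)\le AK\big\}.
\]

\begin{lemma}\label{feas}
There are universal constants $n_0$ and $L$ such that, for $n\ge n_0$ and all $(\alpha,K)$,
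some measurable map $\widehat s_{\alpha,K}:\R^{n\times p}\to\R^n$ satisfies
\begin{equation}\label{constr}
\E_\Sigma\|\widehat s_{\alpha,K}(\X)-\X\Omega_a\|^2\le L\,n\,\Phi_a\Or_a/\sigma_a^4
\quad\text{for all }\Sigma\in\mathcal C(\alpha,K).
\end{equation}
\end{lemma}

The constraints \eqref{constr} are convex in $\widehat s_{\alpha,K}$ and are determined by
the rule, so a solution can be fixed before seeing the data. For $n<n_0$ we take
$\widehat s_{\alpha,K}=0$. The estimator is then built in three steps.
\begin{enumerate}
\item Compute $\bar\sigma_a^2=\min_{S\not\ni a,\,|S|\le D}\|\X_a-\Pi_S\X_a\|^2/n$. Round
$\bar\sigma_a^2$ and $\kappa(\X^T\X)$ up to powers of two, $\widehat\alpha$ and $\widehat K$.
\item Let $\widehat v$ minimize $\|\X v-\widehat s_{\widehat\alpha,\widehat K}(\X)\|$ over
the vectors $v$ that have at most $D$ non-zero entries outside position $a$ and satisfy
\begin{equation}\label{safe}
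v_a\ge 1/(A\widehat\alpha),\qquad \|\X v\|^2\le A^2n/\widehat\alpha .
\end{equation}
\item Set $\tth_a=e_a-\widehat v/\widehat v_a$.
\end{enumerate}
Step 2 is feasible, since one can take $v_a=1/\widehat\alpha$ with $\widehat\alpha\X v$ equal
to the residual found in Step 1. All ties are broken measurably.

\subsection{Selection procedure}

If a graph of the family is wanted, we take a minimizer $\widehat G$ over $\hG$ of
\[
\crit(G)=\frac1n\sum_{a=1}^p\Big(\|\X\tth_a-\Pi_{\nei_G(a)}\X\tth_a\|^2
+\bar\sigma_a^2\,d_a(G)\Big).
\]

\subsection{Families of candidate graphs}\label{fam}

A nested family has width one. This covers any single graph estimator, any forward selection
of edges, and any thresholding of a matrix of scores. In particular it covers the family C01
of \cite{GHV}, which comes from \cite{WB}. Widths add up under unions, so pooling $M$ such
procedures gives width $M$. Lasso paths \cite{MB}, which underlie the families LA and EW of
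\cite{GHV}, need not be nested. They can be stopped just before \eqref{width} fails, in the
same way as they are stopped before the degree exceeds $D$.

\section{Theoretical results}\label{res}

\subsection{A non-asymptotic oracle inequality}

We begin with nested families.

\begin{prte}\label{nested}
For any rule with nested output and any $\Sigma$,
\[
\MSEP(\tth)\le L\,\kappa(\Sigma)\,\Or .
\]
If $G_\Sigma$ has degree $\deg(G_\Sigma)\le D$, the same estimator also satisfies
\[
\MSEP(\tth)\le L\sqrt{(1+\deg(G_\Sigma))\,\ell\log(e\ell)}\ \Or .
\]
\end{prte}

Neither bound requires $G_\Sigma$ to belong to $\hG$, and the first does not require it to be
sparse. Both follow by taking $w=1$ in our main result.

\begin{thrm}\label{main}
Assume \eqref{deg}. For any rule of width $w$, any invertible $\Sigma$ and any node $a$,
\[
\E\|\tth_a-\theta_a\|_\Sigma^2\le L\,\Phi_a\,\Or_a ,
\]
where $\Phi_a$ is given by \eqref{Phi}. In particular,
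$\MSEP(\tth)\le L(\max_a\Phi_a)\,\Or$.
\end{thrm}

Since $\Phi_a\le\ell$, the theorem gives \eqref{old}, without $R_n$, for every rule. When
$\kappa(\Sigma)$ is bounded, the factor is $o(\log p)$ as soon as $\log w=o(\sqrt{\log p})$.
The selected graph inherits the bound, if it is judged by the function $R$ that defines the
oracle.

\begin{prte}\label{select}
We have $\E R(\widehat G)\le L(\max_a\Phi_a)\,\Or+Le^{-n}\mathrm{tr}(\Sigma)$.
\end{prte}

These results do not contradict the minimax lower bound of \cite{Ver}, which is invoked in
\cite{GHV} to justify the factor $\log p$. That bound applies to the family of all graphs of
degree at most $D$, whose width is of order $p$. A rule of small width misses some weak
edges, and its oracle is charged for them too.

\subsection{Optimality}

\begin{prte}\label{lower}
There is a universal constant $L$ such that the following holds for $p\ge L$.
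\begin{itemize}
\item[(a)] Let $D=1$, and let $\tth=\Psi(\X,\hG(\X))$ for a measurable map $\Psi$ that does
not depend on the rule. There are a rule returning one graph and a matrix $\Sigma$ with
$\kappa(\Sigma)\le3$ such that $\MSEP(\tth)\ge L^{-1}\log(p)\,\Or$.
\item[(b)] Let $D=1$ and $w\ge L$. There is a rule of width $w$ such that every estimator
satisfies, for some $\Sigma$ with $\kappa(\Sigma)\le10$,
\[
\MSEP(\tth)\ge L^{-1}\min\Big\{\frac{\log^2w}{\log\log w},\ \log p\Big\}\,\Or .
\]
\item[(c)] For $n$ large enough in terms of $p$, there are $D$ and a rule returning one graph
such that every estimator satisfies $\MSEP(\tth)\ge L^{-1}\sqrt{\log\log p}\ \Or$ for some
$\Sigma$.
\end{itemize}
\end{prte}

By (a), no other choice of criterion in GGMselect can give Proposition~\ref{nested}. By (b),
the dependence on $w$ in well-conditioned models is optimal up to $\log\log w$. By (c), the
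factor cannot be bounded uniformly in $\Sigma$ and $p$. The exact order for ill-conditioned
models remains open. In particular, Theorem~\ref{main} does not reduce the factor at a node
where both $\kappa(\Sigma)$ and $k_a$ exceed $\log p$.

\section{Proofs}\label{proofs}

Three standard lemmas are gathered in Section~\ref{lemmas}. Split $\X$ into its first
$n_1=\lfloor n/2\rfloor$ rows $\X^{(1)}$ and its last $n_2=n-n_1$ rows $\X^{(2)}$. Let
$\varrho\ge1$ be the smallest number such that
\[
\varrho^{-1}\|u\|_\Sigma^2\le\|\X u\|^2/n\le\varrho\|u\|_\Sigma^2
\quad\text{for all sparse }u,
\]
and define $\varrho_i$ likewise from $(\X^{(i)},n_i)$. With $L_0$ from Lemma~\ref{rip}, set
$\B=\{\max(\varrho,\varrho_1,\varrho_2)\le L_0\}$ and $A=4L_0^4$. Since $(n-2D)/2>3$, that
lemma gives
\begin{equation}\label{bad}
\P(\B^c)\le3e^{-n},\qquad \E[\varrho^2\one_{\B^c}]\lesssim e^{-n},\qquad\E\varrho^2\lesssim1 .
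\end{equation}

Fix the node $a$ and write $\sigma=\sigma_a$, $k=k_a$ and $s=\X\Omega_a$. Let $S=S(\Sigma)$
achieve the minimum in \eqref{kk}, and let $d=|S|$. By minimality, $\theta_a^S$ has support
exactly $S$. Let $S^*=S^*(\X,\Sigma)$ minimize the same expression among the neighbourhoods
of $a$ in $\hG$. Put
\[
B=1+\frac{n\,\bias_a(S^*)}{\sigma^2}+|S^*|,\qquad
\omega=\frac{e_a-\theta_a^S}{\sigma^2},\qquad\omega^*=\frac{e_a-\theta_a^{S^*}}{\sigma^2}.
\]
The definitions and \eqref{risk} give
\begin{equation}\label{facts}
\begin{gathered}
d<k\le B,\qquad |S^*|<B,\qquad\sigma^2\,\E_\Sigma B\le n\Or_a,\\
n\sigma^2\|\Omega_a-\omega\|_\Sigma^2\le k,\qquad
n\sigma^2\|\omega-\omega^*\|_\Sigma^2\le4B,\qquad\sigma^2\|\omega\|_\Sigma^2\le1+k/n .
\end{gathered}
\end{equation}

\subsection{Proof of Theorem \ref{main}}

Here we use Lemma~\ref{feas}, which is proved in Section~\ref{core}.

\subsubsection{Bound outside $\B$}

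By \eqref{safe}, $\|\X(e_a-\tth_a)\|^2\le2A^4n\bar\sigma_a^2$. Moreover
$\bar\sigma_a^2\le\varrho\sigma^2(1+k/n)$. Hence we always have
\[
\|\tth_a-\theta_a\|_\Sigma^2\le\|e_a-\tth_a\|_\Sigma^2\lesssim\varrho^2\sigma^2(1+k/n).
\]
By \eqref{bad}, the contribution of $\B^c$ to the risk is $\lesssim\sigma^2k/n\le\Or_a$. If
$k>n$ or $n<n_0$, the same is true of the whole risk. As $\Phi_a\ge1$, we may now assume
that $k\le n$ and $n\ge n_0$.

\subsubsection{Bound on $\B$}

On $\B$ we have $\sigma^2/L_0\le\widehat\alpha\le4L_0\sigma^2$ and
$L_0^{-4}\le\widehat K/\kappa(\Sigma)\le2L_0^4$, so
$\Sigma\in\mathcal C(\widehat\alpha,\widehat K)$. A given $\Sigma$ belongs to at most $L$
classes. Summing \eqref{constr} over them, we find that
$\widehat s=\widehat s_{\widehat\alpha,\widehat K}(\X)$ satisfies
\[
\E[\|\widehat s-s\|^2\one_\B]\lesssim n\Phi_a\Or_a/\sigma^4 .
\]
On $\B$ the vector $\omega$ satisfies \eqref{safe}, so
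$\|\X(\widehat v-\omega)\|\le2\|\widehat s-\X\omega\|$. Since $\widehat v-\omega$ is sparse,
\[
n\|\widehat v-\Omega_a\|_\Sigma^2\lesssim\|\widehat s-s\|^2+\|\X(\Omega_a-\omega)\|^2
+n\|\Omega_a-\omega\|_\Sigma^2 .
\]
Each of the last two terms has mean at most $k/\sigma^2\le n\Or_a/\sigma^4$. Finally, the
residual of $X_a$ is independent of the other variables, whence
\[
\|\widehat v-\Omega_a\|_\Sigma^2=\sigma^2(\widehat v_a-\sigma^{-2})^2
+\widehat v_a^2\,\|\tth_a-\theta_a\|_\Sigma^2 .
\]
As $\widehat v_a\gtrsim\sigma^{-2}$ on $\B$, we get
$\E[\|\tth_a-\theta_a\|_\Sigma^2\one_\B]\lesssim\Phi_a\Or_a$. \qed

\subsection{Proof of Lemma \ref{feas}}\label{core}

\subsubsection{Reduction to a Bayes risk}

Divide $\X$ by $\sqrt\alpha$ and change the rule accordingly. This leaves $k$, $\kappa$ and
$B$ unchanged, so we may assume $\alpha=1$. Let $\Sigma$ now be \emph{random}, with finitely
many values in $\mathcal C(1,K)$, and put
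\[
\eta=s-\E[s\mid\X],\qquad\V=\E\|\eta\|^2 .
\]
By Lemma~\ref{dual} and \eqref{facts}, it suffices to prove that
\begin{equation}\label{goal}
\V\lesssim\E[\Phi_aB].
\end{equation}

We have $A^{-1}\le\sigma^2\le A$ and $K\gtrsim1$. Given $\Sigma$ and the other columns
$\X_{-a}$, the law of $s$ is $\mathcal N(0,\sigma^{-2}I_n)$. Let $\Sigma'$ be a copy of
$\Sigma$, conditionally independent of it given $\X$. Primes denote quantities computed from
$(\X,\Sigma')$, a pair with the same law as $(\X,\Sigma)$. We write $\P'$ and $\E'$ for
integration over $\Sigma'$ alone. By \eqref{facts},
\begin{equation}\label{basic}
\E\|\X(\omega-\omega')\|^2\lesssim\V+\E k,\qquad
\sum_b\Sigma_{b,b}\,\omega_b^2\le\frac{\|\omega\|_\Sigma^2}{\varphi_-}\lesssim K .
\end{equation}

Let $\nabla$ be the gradient with respect to $\X_a$. The log-likelihood has gradient $-s$.
Hence, for any event $\A$ that depends only on $(\Sigma,\X_{-a})$ and has positive posterior
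probability,
\begin{equation}\label{grad}
\nabla\log\P(\A\mid\X)=-\E[\eta\mid\X,\A].
\end{equation}
Also, for $u=u(\Sigma,\X_{-a})\in\R^p$ and $h=h(\X,\Sigma)$, integration by parts gives
\begin{equation}\label{stein}
\E\big[(\ps{\X u}{s}-nu_a)\,h\big]=\E\ps{\X u}{\nabla h}.
\end{equation}
Because the prior is finite, every $h$ used below is smooth in $\X_a$, and $h$ and
$\nabla h$ have polynomial growth. This justifies \eqref{stein}.

\subsubsection{Bound in terms of the condition number}

We prove that
\begin{equation}\label{first}
\V\lesssim K\log^2(ew)\,\E B .
\end{equation}
We shall write $\V$ as a sum of derivatives of truncated log-posterior probabilities. These
logarithms are small on average, because the rule provides a short list of likely neighbours.

\medskip\noindent\textbf{Normalization.}
Let $\widehat\varphi\in[1,D]$ be the maximum of $\|\X u\|^2/\sum_b\|\X_b\|^2u_b^2$ over the
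vectors $u\ne0$ with $u_a=0$ and at most $D$ non-zero entries. It depends only on $\X_{-a}$.
For $b\ne a$, put
\[
x_b=\frac{\X_b}{\widehat\varphi^{1/2}\|\X_b\|},\qquad
\beta_b=\widehat\varphi^{1/2}\|\X_b\|\,\omega_b,\qquad\xi_b=\ps{x_b}{s},\qquad
\Delta_b=\big(\E'(\beta_b-\beta_b')^2\big)^{1/2}.
\]
Then $\X\omega=\omega_a\X_a+\sum_{b\in S}\beta_bx_b$, and
\begin{equation}\label{upper}
\Big\|\sum_{b\in S}u_bx_b\Big\|^2\le\sum_{b\in S}u_b^2\quad\text{for all }u .
\end{equation}
Given $(\Sigma,\X_{-a})$, each $\xi_b$ is centered Gaussian with variance at most $A$.

On $\B$, every sparse $u$ satisfies
$\sum_{b\ne a}\widehat\varphi\|\X_b\|^2u_b^2\lesssim Kn\|u\|_\Sigma^2$ and
$nu_a^2\lesssim n\|u\|_\Sigma^2\lesssim\|\X u\|^2$. We apply this to $\omega-\omega'$ and to
$\omega-\omega^*$. On $\B^c$ we use the Cauchy--Schwarz inequality and \eqref{bad}, noting
that $\omega_a\le A$ and that, by \eqref{basic}, $\|\beta\|^2$ and $\|\beta'\|^2$ have $L^2$
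norm $\lesssim Kn^2$. We obtain
\begin{equation}\label{M}
\E\sum_{b\ne a}\Delta_b^2\lesssim K(\V+\E B),\quad
\E\sum_{b\in S\setminus S^*}\beta_b^2\lesssim K\,\E B,\quad
n\E(\omega_a-\omega_a')^2\lesssim\V+\E B .
\end{equation}

\medskip\noindent\textbf{Use of the width.}
Let $F(j)=\P'(d'\ge j)$, $\bar d=\E'd'$ and $U=F(d)$. Let $r_b\in[1,\infty]$ be the smallest
size of a neighbourhood of $a$ in $\hG$ that contains $b$, and put
\[
H_b=\max_{j\ge1}\,F(j)\min(1,j/r_b)^2 .
\]
This is a function of $\X$. By \eqref{width}, at most $wy$ nodes have $r_b\le y$. Therefore
$\sum_b\min(1,y/r_b)^2\le\int_0^1wyz^{-1/2}dz=2wy$. Grouping the indices $j$ dyadically gives
\begin{equation}\label{H}
\sum_{b\ne a}H_b\le4w\sum_{i\ge0}2^iF(2^i)\le8w\bar d .
\end{equation}
Put $W=B/(d\vee1)\ge1$, and note that $d\log^4W\lesssim B$. As $r_b\le B$ for $b\in S^*$,
\begin{equation}\label{UH}
U\le W^2H_b\quad\text{for }b\in S\cap S^* .
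\end{equation}

For $b\in S$ and $t>0$, let $\varsigma_b$ be the sign of $\beta_b$ and set
\[
q_{b,t}=\P'(\varsigma_b\beta_b'>t),\qquad V_b=\P'(\varsigma_b\beta_b'\ge|\beta_b|),\qquad
\tau_t=e^{-\sqrt t}/w .
\]
Set $V_b=1$ for $b\notin S$, and $\pi_b=\P'(b\in S')$, so that $\sum_b\pi_b=\bar d$. For
$t<|\beta_b|$ we have $V_b\le q_{b,t}\le\pi_b$. We bound $q_{b,t}+\tau_tU$ from below by
$V_b$ if $b\in S^*$, and by $\tau_tU$ otherwise. With \eqref{UH}, this gives
\begin{equation}\label{log}
\Big|\log\frac{q_{b,t}+\tau_tU}{U}\Big|\le\Lambda_b+\one_{b\notin S^*}|\beta_b|^{1/2}
\qquad(b\in S,\ t<|\beta_b|),
\end{equation}
where
\[
\Lambda_b=\log(ew)+2\log W+\log_+\frac{H_b}{wV_b}+\log_+\frac{\pi_b}{U}.
\]
For all $v>0$, $\P(U\le v\mid\X)\le v$ and $\P(V_b\le v\mid\X)\le2v$. Hence, for any
$y=y(\X)\ge0$,
\begin{equation}\label{unif}
\E\big[\log_+^4(y/U)+\log_+^4(y/V_b)\mid\X\big]\lesssim y .
\end{equation}
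We apply the inequality $\xi_b^2z^2\le\xi_b^4+z^4$ to the last three terms of $\Lambda_b$.
By \eqref{H} and \eqref{unif},
\begin{equation}\label{Lam}
\E\sum_{b\in S}\xi_b^2\Lambda_b^2\lesssim\log^2(ew)\,\E B .
\end{equation}

\medskip\noindent\textbf{Integration by parts.}
For $b\in S$, define
\[
h_b=-\varsigma_b\int_0^{|\beta_b|}\log(q_{b,t}+\tau_tU)\,dt,\qquad
\rho_{b,t}=\frac{\tau_tU}{q_{b,t}+\tau_tU},
\]
and put $h_b=0$ for $b\notin S$. For a sign $\varsigma$, on the event
$\A=\{\varsigma\beta_b>t\}$, let $\eta_{b,t}=\E[\eta\mid\X,\A]$ and
$\bar\rho_{b,t}=\E[\rho_{b,t}\mid\X,\A]$. Let also $\mu=\E'[\eta'\mid d'\ge d]$. By
\eqref{grad},
\[
\nabla h_b=\varsigma_b\int_0^{|\beta_b|}\big((1-\rho_{b,t})\eta_{b,t}+\rho_{b,t}\,\mu\big)dt .
\]
Conditioning on $\X$ shows that
\[
\E[\one_\A\ps{x_b}{\eta_{b,t}}]=\E[\one_\A\ps{x_b}{\eta}],\qquad
\E[\one_\A\rho_{b,t}\ps{x_b}{\eta_{b,t}}]=\E[\one_\A\bar\rho_{b,t}\ps{x_b}{\eta}].
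\]
Put $g_b=\varsigma_b\int_0^{|\beta_b|}\rho_{b,t}\,dt$, and define $\bar g_b$ likewise from
$\bar\rho_{b,t}$. Applying \eqref{stein} with $\X u=x_b$ and summing over $b$, we get
\begin{equation}\label{ibp}
\E\Big\langle\sum_{b\in S}\beta_bx_b,\eta\Big\rangle=\E\sum_{b\in S}\xi_bh_b
+\E\Big\langle\sum_{b\in S}\bar g_bx_b,\eta\Big\rangle
-\E\Big\langle\sum_{b\in S}g_bx_b,\mu\Big\rangle .
\end{equation}

\medskip\noindent\textbf{The last two terms of \eqref{ibp}.}
Since $0\le\rho_{b,t}\le1$, we have $g_b^2\le2\int_0^{|\beta_b|}t\rho_{b,t}\,dt$, and
similarly for $\bar g_b$. So $\E\|g\|^2$ and $\E\|\bar g\|^2$ are both at most
\[
\mathcal T=2\,\E\sum_{b\in S}\int_0^{|\beta_b|}t\rho_{b,t}\,dt .
\]
The nodes $b\notin S^*$ contribute $\lesssim K\E B$, by \eqref{M}. For $b\in S^*$, the range
$t\le(4\log W)^2$ contributes $\lesssim\E[d\log^4W]\lesssim\E B$ in total. Beyond this range,
\eqref{UH} gives $\rho_{b,t}\le e^{-\sqrt t/2}H_b/(wq_{b,t})$. Since
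$\E[\one_{|\beta_b|>t}/q_{b,t}\mid\X]\le2$, this part contributes
$\lesssim\E\sum_bH_b/w\lesssim\E B$. Thus $\mathcal T\lesssim K\E B$.

Next, $\|\mu\|$ is at most the value at time $j=d$ of the martingale
$\E[\,\|\eta\|\mid\X,d\wedge j]$. Doob's inequality gives $\E\|\mu\|^2\le4\V$. By
\eqref{upper}, the last two terms of \eqref{ibp} are $\lesssim(K\,\E B\cdot\V)^{1/2}$ in
absolute value.

\medskip\noindent\textbf{The first term of \eqref{ibp}.}
Order $S$ by decreasing $|\beta_b|$. Let $S_1$ consist of its first
$d\wedge\lfloor2\bar d\rfloor$ elements, and let $S_2=S\setminus S_1$.

Let $b\in S_1$. If $q_{b,t}\ge1/2$, then $|\log(q_{b,t}+\tau_tU)|\le\tau_t+2(1-q_{b,t})$.
Otherwise $2(1-q_{b,t})\ge1$, and we use \eqref{log}. Since
$\int_0^{|\beta_b|}(1-q_{b,t})\,dt\le\Delta_b\wedge|\beta_b|$, it follows that
\[
|h_b|\le2+2\Delta_b\big(\Lambda_b+\log(1/U)\big)+2\cdot\one_{b\notin S^*}|\beta_b|^{3/2}.
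\]
For $b\in S_2$ we keep the common term $\log(1/U)$ apart. By \eqref{log},
\[
|h_b-\beta_b\log(1/U)|\le|\beta_b|\Lambda_b+\one_{b\notin S^*}|\beta_b|^{3/2}.
\]
With $\P'$-probability at least $1/2$, the vector $\beta'$ has at most $2\bar d$ non-zero
entries. Hence $\sum_{b\in S_2}\beta_b^2\le2\sum_{b\ne a}\Delta_b^2$.

Let $\zeta$ be the maximum of $|\sum_{b\in I}\xi_b\beta_b|/(\sum_{b\in I}\beta_b^2)^{1/2}$
over the $d$ final segments $I$ of the ordered set $S$, with $\zeta=0$ if $d=0$. The order
depends only on $(\Sigma,\X_{-a})$. Given these, by \eqref{upper}, each ratio is the modulus
of a centered Gaussian variable of variance at most $A$. So $\E\zeta^4\lesssim\E d$.
Altogether,
\[
\Big|\sum_{b\in S}\xi_bh_b\Big|\lesssim\Big(\Xi\sum_{b\ne a}\Delta_b^2\Big)^{1/2}
+\sum_{b\in S}|\xi_b|+\sum_{b\in S\setminus S^*}|\xi_b||\beta_b|^{3/2},
\]
where
\[
\Xi=\sum_{b\in S}\xi_b^2\Lambda_b^2+\Big(\zeta^2+\sum_{b\in S_1}\xi_b^2\Big)\log^2(1/U).
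\]
The second part of $\Xi$ is at most $\zeta^4+\sum_{b\in S}\xi_b^4+(1+2\bar d)\log^4(1/U)$.
So \eqref{unif} and \eqref{Lam} give $\E\Xi\lesssim\log^2(ew)\E B$. Moreover
$|\xi_b||\beta_b|^{3/2}\le\xi_b^4+\beta_b^2$. By \eqref{M},
\begin{equation}\label{sum}
\Big|\E\sum_{b\in S}\xi_bh_b\Big|\lesssim
\big(K\log^2(ew)\,\E B\,(\V+\E B)\big)^{1/2}+K\,\E B .
\end{equation}

\medskip\noindent\textbf{The coordinate $a$.}
Let $h_a=-\int_0^{\omega_a}\log\P'(\omega_a'>t)\,dt$ and $\xi_a=\ps{\X_a}{s}-n$. Equations
\eqref{grad} and \eqref{stein} with $u=e_a$ give $\E[\omega_a\ps{\X_a}{\eta}]=\E[\xi_ah_a]$.
Arguing as on $S_1$,
\[
0\le h_a\le2\big(\E'(\omega_a-\omega_a')^2\big)^{1/2}\log(e/V_a),\qquad
V_a=\P'(\omega_a'\ge\omega_a),
\]
and $\E\log^4(e/V_a)\lesssim1$. Given $\Sigma$, the variable $\xi_a$ is a sum of $n$
independent centered products of two Gaussian variables, with variances
$\Sigma_{a,a}\lesssim K$ (by \eqref{basic}) and $\sigma^{-2}$. So
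$\E\xi_a^4\lesssim(nK)^2$. H\"older's inequality and \eqref{M} yield
$|\E[\xi_ah_a]|\lesssim(K(\V+\E B))^{1/2}$.

\medskip\noindent\textbf{End of the proof of \eqref{first}.}
We have
\[
\V=\E\ps{s}{\eta}=\E\ps{\X(\Omega_a-\omega)}{\eta}+\E[\omega_a\ps{\X_a}{\eta}]
+\E\Big\langle\sum_{b\in S}\beta_bx_b,\eta\Big\rangle .
\]
The first term is $\lesssim(\E B\cdot\V)^{1/2}$. Hence $\V$ is bounded, up to a constant, by
the right-hand side of \eqref{sum}. Solving this inequality for $\V$ gives \eqref{first}.

\subsubsection{Bounds free of the condition number}

Let $m=2+\log\ell$. By \eqref{deg}, $m\le2+\log(n+1)$. We choose $n_0$ so that $2m\le n/32$
for $n\ge n_0$. Then Lemma~\ref{rip} gives $\|\varrho_1\|_{L^{2m}}\lesssim1$.

\medskip\noindent\textbf{A pilot estimator.}
Apply Lemma~\ref{pen} to $\X_a^{(1)}$, conditionally on $(\Sigma,\X_{-a})$. As models, take
the spans of $(\X_b^{(1)})_{b\in I}$ for $I\not\ni a$ and $|I|\le D$, with weights
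$\ell|I|$. Write the fit as $\X^{(1)}\check\theta$, with $\check\theta$ supported in the
selected set. Let $\check\sigma$ be $\|\X_a^{(1)}-\X^{(1)}\check\theta\|/\sqrt{n_1}$ clipped
to $[A^{-1/2},A^{1/2}]$. Put
\[
c=(e_a-\check\theta)/\check\sigma^2,\qquad u=\Omega_a-c,\qquad
Q=n\|u\|_\Sigma^2+\|\X^{(1)}u\|^2 .
\]
With $\chi=\big|\,\|\X^{(1)}(e_a-\theta_a)\|-\sigma\sqrt{n_1}\,\big|$, we have
\[
\sqrt{n_1}\,|\check\sigma-\sigma|\le\chi+\|\X^{(1)}(\check\theta-\theta_a)\|,\qquad
u=(\sigma^{-2}-\check\sigma^{-2})(e_a-\theta_a)+\check\sigma^{-2}(\check\theta-\theta_a).
\]
Since $\check\theta-\theta_a^S$ is sparse, Lemma~\ref{pen} with the model $I=S$ gives
\[
Q\lesssim\varrho_1\big(k\ell+\|\X^{(1)}(\theta_a^S-\theta_a)\|^2+\mathcal E+\chi^2\big).
\]
Given $\Sigma$, the last three terms have $L^{2m}$ norms $\lesssim k$, $m$ and $m$
respectively. Thus
\begin{equation}\label{Q}
\E[Q^m\mid\Sigma]^{1/m}\lesssim k\ell .
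\end{equation}
Estimating $s$ by $\X c$, we already get
\begin{equation}\label{third}
\V\le\E\|\X u\|^2\le\E Q\lesssim\ell\,\E k .
\end{equation}

\medskip\noindent\textbf{The value of an extra observation.}
Let $T$ be an extra observation whose conditional density given $(\X,\Sigma)$, denoted
$f(T\mid\X^{(1)},\Sigma)$, does not depend on $\X^{(2)}$. Put $s^{(i)}=\X^{(i)}\Omega_a$ and
$\V_i^T=\E\|s^{(i)}-\E[s^{(i)}\mid\X,T]\|^2$. We write $\V_i$ when there is no extra
observation, so that $\V=\V_1+\V_2$.

If $\Sigma'$ is drawn from the posterior given $(\X,T)$, then
$2\V_i^T=\E\|\X^{(i)}(\Omega_a-\Omega_a')\|^2$. On $\B$ the two norms
$\|\X^{(i)}(\omega-\omega')\|$ are comparable, and $\|\X\omega\|^2$ has $L^2$ norm
$\lesssim n$. So \eqref{bad} and \eqref{facts} give
\begin{equation}\label{halves}
\V_1^T\lesssim\V_2^T+\E k,\qquad\V_2^T\lesssim\V_1^T+\E k .
\end{equation}
In particular $\V\lesssim\V_2+\E k$. Now let
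\[
\iota=\log\frac{f(T\mid\X^{(1)},\Sigma)}{f(T\mid\X)},\qquad
\xi=\ps{\X^{(2)}u}{s^{(2)}}-n_2u_a .
\]
The gradient of $\iota$ with respect to $\X_a^{(2)}$ is
$\Upsilon=\E[s^{(2)}\mid\X,T]-\E[s^{(2)}\mid\X]$. We apply \eqref{stein} to $\X^{(2)}$,
conditionally on $(\Sigma,\X^{(1)},T)$. Since $\E[\Upsilon\mid\X]=0$,
\begin{equation}\label{value}
\E[\xi\iota]=\E\ps{s^{(2)}-\X^{(2)}c}{\Upsilon}=\E\|\Upsilon\|^2=\V_2-\V_2^T .
\end{equation}
Given $(\Sigma,\X^{(1)})$, the variable $\xi$ is a sum of $n_2$ independent centered products
of two Gaussian variables, with variances $\|u\|_\Sigma^2$ and $\sigma^{-2}$. Bernstein's
inequality and \eqref{Q} give
\begin{equation}\label{xi}
\E[\xi^2\mid\Sigma]\lesssim k\ell,\qquad\E[|\xi|^m\mid\Sigma]^{1/m}\lesssim\sqrt{k\ell m}.
\end{equation}

\medskip\noindent\textbf{Priors with a given effective degree.}
Suppose that $k_0\le k<2k_0$ almost surely, with $1\le k_0\le\ell$, and let
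$\lambda=\sqrt{k_0\ell m}$. We claim that
\begin{equation}\label{second}
\V\lesssim\lambda\log(ew)\,\E B .
\end{equation}
Take $T=\sqrt\delta\,s^{(1)}+\mathbf z$, where $0<\delta\le1$ and $\mathbf z$ is an
independent standard Gaussian vector. Given $(\X,\Sigma)$ the family is fixed, and by
\eqref{width} it contains at most $(ew)^j$ neighbourhoods of $a$ of size $j$. Apply
Lemma~\ref{pen} to $T$. As models, take the spans of $(\X_b^{(1)})_{b\in I\cup\{a\}}$ for
these neighbourhoods $I$, with weights $(|I|+1)\log(e^2w)$. The squared distance from
$s^{(1)}$ to the model $I=S^*$ is at most $\|s\|^2\wedge\|\X(\Omega_a-\omega^*)\|^2$. By
\eqref{bad} and \eqref{facts}, its mean is $\lesssim\E B$. Therefore
\begin{equation}\label{VT}
\V_1^T\lesssim\log(ew)\,\E B/\delta .
\end{equation}

The conditional mutual information $\E\iota$ is at most the mean Kullback divergence of
$\mathcal N(\sqrt\delta s^{(1)},I)$ from $\mathcal N(\sqrt\delta\,\E[s^{(1)}\mid\X],I)$,
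which is $\delta\V_1/2$. Since $\E e^{-\iota}=1$, we get $\E|\iota|\le\delta\V+2$. Let $f_0$
be the density of $\mathcal N(\sqrt\delta\X^{(1)}c,I)$. Then $\iota=\iota_0+\iota_1$, with
\[
\iota_0=\sqrt\delta\,\ps{\mathbf z}{\X^{(1)}u}+\frac\delta2\|\X^{(1)}u\|^2,\qquad
\iota_1=\log\frac{f_0(T)}{f(T\mid\X)},\qquad\E e^{\iota_1}=1 .
\]
As $|\iota|\le|\iota_0|+(\iota_1)_++(-\iota)_+$, \eqref{Q} gives
$\|\iota\|_{L^2}\lesssim\ell^2$. By H\"older's inequality, \eqref{xi} and
$\ell^{4/m}\le e^4$,
\[
\E|\xi\iota|\le\|\xi\|_{L^m}\|\iota\|_{L^1}^{1-2/m}\|\iota\|_{L^2}^{2/m}
\lesssim\lambda(\delta\V+2).
\]
Combining this with \eqref{halves}, \eqref{value} and \eqref{VT}, we obtain, for some
$L\ge1$,
\[
\V\le L\log(ew)\,\E B/\delta+L\lambda(\delta\V+2).
\]
The choice $\delta=1/(2L\lambda)$ proves \eqref{second}.

\subsubsection{Conclusion}

If $K\log^2(ew)\le\sqrt\ell$, then $K\log^2(ew)\lesssim\Phi_a$ on the whole class, and
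\eqref{first} gives \eqref{goal}.

Otherwise $\Phi_a\gtrsim\sqrt\ell$ on the whole class. Take $T=\lfloor\log_2k\rfloor$, with
densities relative to the counting measure. Then $\iota=-\log f(T\mid\X)\ge0$ and
$\P(\iota>T+y)\le\sum_{j\ge0}e^{-j-y}$. So $\E\iota^2\lesssim\E(T+1)^2\lesssim\E k$. By
\eqref{halves}, \eqref{value} and \eqref{xi},
\[
\V\lesssim\V_2^T+\sqrt\ell\,\E k\le\sum_j\P(T=j)\,\V_{[j]}+\sqrt\ell\,\E B,
\]
where $\V_{[j]}$ is the value of $\V$ under the prior conditioned on $T=j$. To this prior we
can apply \eqref{first} and \eqref{third}, and also \eqref{second} if $2^j\le\ell$. If
$2^j>\ell$, the second term in \eqref{Phi} exceeds the third and is not needed. Hence
$\V_{[j]}\lesssim\E[\Phi_aB\mid T=j]$ for all $j$, and \eqref{goal} follows. \qed

\subsection{Proof of Proposition \ref{select}}

Let $G$ have degree at most $D$, and let $I=\nei_G(a)$. On $\B$, the quantity
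$\|\X\tth_a-\Pi_I\X\tth_a\|/\sqrt n$ is comparable to the $\|\cdot\|_\Sigma$-distance from
$\tth_a$ to the vectors supported in $I$. This distance differs from $\bias_a(I)^{1/2}$ by at
most $\|\tth_a-\theta_a\|_\Sigma$. Also
$\sigma_a^2\lesssim\bar\sigma_a^2\lesssim\sigma_a^2+\bias_a(I)$ on $\B$. Put
$\mathcal L=\sum_a\|\tth_a-\theta_a\|_\Sigma^2$. By \eqref{risk}, on $\B$ we have
$R(G)\lesssim\crit(G)+\mathcal L$ and $\crit(G)\lesssim R(G)+\mathcal L$. So
$R(\widehat G)\lesssim\min_{G\in\hG}R(G)+\mathcal L$ on $\B$. On $\B^c$ we use
$R(G)\le2\,\mathrm{tr}(\Sigma)$. Theorem~\ref{main} and \eqref{bad} complete the proof. \qed

\subsection{Proof of Proposition \ref{lower}}

Each construction involves finitely many matrices $\Sigma$. Multiplying all variables except
$X_1$ by a small constant changes neither $\kappa$ nor the problem at node $1$, and ensures
that $\Or\le\Or_1+1/n$. So it suffices to consider node $1$. Let $G_b$ be the graph with the
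single edge $\{1,b\}$, and let $\bar F$ be the standard Gaussian tail function.

\medskip\noindent\textbf{(a)}
Let $r^2=\log(p)/(4n)\le1/4$. Under $\P_0$ take $\Sigma=I$. Under $\P_b$, for $b\ge2$, add
the single correlation $\Sigma_{1,b}=\Sigma_{b,1}=r$. Then $\kappa\le3$, the vector
$\theta_1$ is $0$ or $re_b$, and the loss at node $1$ is Euclidean. The $\chi^2$ divergence
of the uniform mixture of the $\P_b$ from $\P_0$ is
\[
\frac{(1-r^2)^{-n}-1}{p-1}\le\frac{\sqrt p-1}{p-1}\le1 .
\]
So their total variation distance is at most $1/2$. Let $\Psi_1$ be the first column of
$\Psi$, and $\A=\{\max_b\|\Psi_1(\X,\{G_b\})\|>r/2\}$. Either $\P_0(\A)\ge1/4$, or
$\P_b(\A^c)\ge1/4$ for some $b$. In the first case, take $\P_0$ and the rule returning the
graph $G_b$ that achieves the maximum. In the second, take $\P_b$ and the constant rule
$\{G_b\}$. In both cases the risk is at least $r^2/16$. The candidate has no bias, so
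$\Or_1\lesssim1/n$.

\medskip\noindent\textbf{(b)}
Let $N\le p-1$ be the largest integer with $\log N\le c_0\log^2w/\log\log w$, where $c_0$ is
a small universal constant, and let $t=\sqrt{2\log N}$. Then $N$ is large and $t^2\le2n$.
Start from independent standard variables. Under $\P_b$, for $2\le b\le N+1$, add
$tX_1/\sqrt n$ to $X_b$. Then $\kappa\le10$ and $\theta_1=re_b$, where $r\ge t/(3\sqrt n)$
does not depend on $b$. The loss at node $1$ dominates the Euclidean one.

Given $\X_1$, the statistics $Y_j=\ps{\X_j}{\X_1}/\|\X_1\|$, for $2\le j\le N+1$, are
independent Gaussian variables with variance one. They are centered, except $Y_b$, whose mean
is $t\|\X_1\|/\sqrt n$. For uniform $b$, the best guess of $b$ is the index of the largest
$Y_j$. It fails with probability at least $\bar F(1)/4$, since
$\P_b(Y_b\le t-1)\ge\bar F(1)/2$ and, independently, $\max_{j\ne b}Y_j>t-1$ with probability
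at least $1/2$. So every estimator has risk $\gtrsim t^2/n$ under some $\P_b$.

Let the rule return the graphs $G_j$ for the $w\wedge N$ largest $Y_j$. It has width $w$. The
variable $Y_b-t$ is sub-Gaussian with a universal constant. For $0\le y\le t$, Markov's
inequality gives
\[
\P_b(G_b\notin\hG)\le\P_b(Y_b\le t-y)+N\bar F(t-y)/w\le Le^{-y^2/L}+e^{ty}/w .
\]
Take for $y$ a large multiple of $\sqrt{\log t}$. If $c_0$ is small enough, then
$e^{ty}\le\sqrt w$ and the bound is $\lesssim t^{-2}$. The bias of any graph is at most
$t^2/n$, so $\Or_1\lesssim1/n$.

\medskip\noindent\textbf{(c)}
Let $N$ be the largest integer with $1+N+2^N\le p$, and let $D=N+1$. Define $t\ge2$ by
$Nt\bar F(t)=1$, so that $t$ is of order $\sqrt{\log\log p}$. The variables are
\[
Z_1,\dots,Z_N,\qquad Z_{[v]}=\ps{v}{Z}+\epsilon_v/t\quad(v\in\{-1,1\}^N),\qquad
X_1=t\ps{v^0}{Z}/\sqrt n+\epsilon .
\]
Here $v^0\in\{-1,1\}^N$ is the unknown parameter. The variables $Z_i$, $\epsilon_v$,
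$\epsilon$ and any remaining nodes are independent and standard. Let $Y$ be $\sqrt n$ times
the vector of least-squares coefficients of $X_1$ on $Z_1,\dots,Z_N$. The law of $\X_{-1}$
does not depend on $v^0$. Given $\X_{-1}$, the statistic $Y$ is sufficient, and the total
variation distance between its law and $\mathcal N(tv^0,I_N)$ tends to zero in probability as
$n\to\infty$.

Expand the predictor defined by $\tth_1$ in the independent variables above, and call
$\ps{u}{Z}/\sqrt n$ its component on $Z$. Then
$n\|\tth_1-\theta_1\|_\Sigma^2\ge\|u-tv^0\|^2$, which is at least $t^2$ times the number of
sign errors of $u$. For uniform $v^0$, the risk of any estimator is thus at least
$(1-o(1))t^2N\bar F(t)/n=(1-o(1))t/n$.

Let $y=\log(t)/t$. The rule joins node $1$ to $Z_{[\mathrm{sign}(Y)]}$ and to the $Z_i$ with
$|Y_i|\le y$. The bias of this graph is at most $(1+4t^2|\{i:v_i^0Y_i<-y\}|)/n$. Since
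$\bar F(t-y)\lesssim t\bar F(t)$ and $\bar F(t+y)\le\bar F(t)/t$,
\[
\limsup_{n\to\infty}\,n\Or_1\lesssim1+N\bar F(t-y)+Nt^2\bar F(t+y)\lesssim1 .
\]
This proves (c). \qed

\subsection{Lemmas}\label{lemmas}

\begin{lemma}\label{rip}
There is a universal $L_0\ge1$ with the following property. Let $(\varrho_*,\nu)$ be
$(\varrho,n)$, $(\varrho_1,n_1)$ or $(\varrho_2,n_2)$. Then $\nu-2D\ge n/8$, and
$\P(\varrho_*>L_0t)\le e^{-n}t^{-(\nu-2D)/2}$ for all $t\ge1$.
\end{lemma}

The next lemma is a form of the model selection theorem of Birg\'e and Massart \cite{BM}.

\begin{lemma}\label{pen}
Let $T=f+\sigma\mathbf z$, with $\mathbf z$ standard Gaussian and $\sigma^2\le A$. Let
$(E_j)$ be finitely many linear spaces, with weights $y_j\ge\dim E_j$ such that
$\sum_je^{-y_j}\le2$. Let $\widehat f$ minimize $\|T-g\|^2+20Ay_j$ over $j$ and $g\in E_j$.
For any fixed $i$,
\[
\|\widehat f-f\|^2\lesssim\mathrm{dist}^2(f,E_i)+y_i+\mathcal E,
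\]
where $\mathcal E\ge0$ and $\P(\mathcal E>t)\le2e^{-t}$ for $t\ge0$.
\end{lemma}

The last one is a form of the minimax theorem \cite{Wald,LC}.

\begin{lemma}\label{dual}
Let $\psi$ be a positive function on a set $\mathcal C$ of invertible covariance matrices.
Suppose that $\V\le\E\psi(\Sigma)$ for every finitely supported prior on $\mathcal C$. Then
some measurable $\widehat s$ satisfies
$\E_\Sigma\|\widehat s(\X)-\X\Omega_a\|^2\le2\psi(\Sigma)$ for all $\Sigma\in\mathcal C$.
\end{lemma}

\subsubsection{Proof of Lemma \ref{rip}}

We have $\nu-2D\ge(n-1)/2-2n/7\ge n/8$. There are at most $p^{2D+1}\le e^{3n}$ supports of
size $j=(2D+1)\wedge p$. After whitening, each gives a $\nu\times j$ standard Gaussian
matrix. By \cite[Proposition A.3]{HMT} and \cite[Theorem II.13]{DS}, its extreme singular
values satisfy, for $y>0$,
\[
\P(s_{\min}\le y)\le\Big(\frac{ey\sqrt\nu}{\nu-j+1}\Big)^{\nu-j+1},\qquad
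\P(s_{\max}\ge2\sqrt\nu+y)\le e^{-y^2/2}.
\]
For large $L_0$, a union bound gives
\[
\P(\varrho_*>L_0t)\le e^{3n}\Big[\Big(\frac{8e}{\sqrt{L_0t}}\Big)^{\nu-2D}
+e^{-\nu L_0t/8}\Big]\le e^{-n}t^{-(\nu-2D)/2}.
\]
This is the claim. \qed

\subsubsection{Proof of Lemma \ref{pen}}

Let $P_j$ be the projection onto $E_j+E_i$. We have $\P(\chi_r^2>2r+3t)\le e^{-t}$ by
\cite[Lemma 1]{LM}. A union bound provides $\mathcal E$ as stated, such that
$\|P_j\mathbf z\|^2\le5y_j+2y_i+3\mathcal E$ for all $j$. Let $f_i$ be the projection of $f$
onto $E_i$, and let $j$ be the selected index. Then
\begin{align*}
\|\widehat f-f_i\|^2+20Ay_j&\le20Ay_i+2\ps{\widehat f-f_i}{f-f_i+\sigma\mathbf z}\\
&\le20Ay_i+\tfrac12\|\widehat f-f_i\|^2+4\|f-f_i\|^2+4A\|P_j\mathbf z\|^2 .
\end{align*}
The terms in $y_j$ cancel, and the result follows. \qed

\subsubsection{Proof of Lemma \ref{dual}}

Suppose first that $\mathcal C$ is finite. The vectors of $\R^{\mathcal C}$ that dominate
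the risk function of some estimator form a non-empty convex set. Suppose that it does not
meet the open set $\{y:y_\Sigma<2\psi(\Sigma)\text{ for all }\Sigma\}$. A separating
hyperplane then has a non-negative normal vector. This defines a prior with Bayes risk
$\V\ge2\E\psi$, a contradiction.

In general, fix $\Sigma_0\in\mathcal C$. Let $\mathcal F_\Sigma$ be the set of
$\widehat s\in L^2(\P_{\Sigma_0};\R^n)$ whose risk at $\Sigma$ is at most $2\psi(\Sigma)$.
It is convex. It is closed by Fatou's lemma, since all the laws of $\X$ are equivalent. So it
is weakly closed. The set $\mathcal F_{\Sigma_0}$ is also bounded, hence weakly compact. By
the finite case, the sets $\mathcal F_\Sigma\cap\mathcal F_{\Sigma_0}$ have the finite
intersection property. They therefore have a common point. \qed

\end{document}
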